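# NEUTRAL WEIGHTS IN SINGLE-INDEX CHECKS AND PENCILS OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

A score-type check of a single-index model adds up weighted residuals computed from an estimated index. We ask for which designs and weights this estimation leaves no trace in the limit, whatever the link and the direction. We consider smooth designs with regular marginals on a convex domain in $\mathbb R^p$, and Lipschitz weights with compact support. A weight has the property if and only if its regression on the rank of a projection is the same for all projections. The main result concerns the weights $g(V)$, where $V$ is a smooth function of the covariates with compact sublevel sets and nondegenerate critical points. All of them have the property if and only if the level sets of $V$ form a pencil of ellipsoids $q_1=\lambda q_2$ and the design density is $q_2^{-(p+1)/2}\varphi(q_1/q_2)$. For densities positive on all of $\mathbb R^p$ this means elliptical symmetry. On smaller domains there are also skew solutions with nonlinear regressions. Under a convexity assumption on $V$, we solve the corresponding problem for several indices.

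**1. Introduction.** Let $Y$ be a real response and $X$ a vector of $p\ge2$ covariates. The single-index model asserts that $\mathbb E(Y|X)=\Phi(\beta^TX)$ for a unit vector $\beta$ and a link $\Phi$, both unknown. To check it, Stute and Zhu [20] smooth the responses against the ranks of $\hat\beta^TX_i$ and add up the residuals with weights $W(X_i)$. The resulting score statistic is sensitive to alternatives at distance $n^{-1/2}$. Moreover, according to their Theorem 2.1, any root-$n$ consistent $\hat\beta$ may be treated as if it were $\beta$.

This combination is unusual. The tests of Fan and Li [7] and Maistre and Patilea [13] can ignore the error in $\hat\beta$, but they work at a slower rate. The root-$n$ tests of Xia, Li, Tong and Zhang [21] and Escanciano and Song [6] are calibrated by resampling. The theory of generated regressors predicts a first-order term in $\hat\beta-\beta$; see Newey [15], Hahn and Ridder [10] and Escanciano, Jacho-Chávez and Lewbel [5]. Such a term is in fact present for the rank-based statistic as well, and it is missing from [20]. We derive it in Theorem 2.1.

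For a spherical design and a radial weight, however, the term vanishes for every link and direction. So the conclusion of [20] is a property which some designs and weights possess and others lack, and it is natural to ask which ones possess it. We call a weight *neutral* if the term always vanishes. With such a weight, any root-$n$ consistent estimator can be used without correction, and $\Phi'$ never has to be estimated. Elliptical symmetry and the related linearity condition have often served as sufficient conditions for simplifications in index models [12, 18, 19]. We know of no earlier study of what is necessary.

Under regularity conditions on the design, Theorem 2.2 expresses neutrality through the rank transformation of [20]. Our main result, Theorem 2.3, deals with the problem of checking whether a variable $V=V(X)$ adds anything to the index. When the form of its contribution is left open, one needs all weights $g(V)$. For smooth $V$ with compact sublevel sets and nondegenerate critical points, we find all designs and all $V$ for which these weights are neutral. No symmetry, convexity of $V$ or linearity of regressions is assumed. If the design density is positive on $\mathbb R^p$, the design must be elliptical and $V$ must be a function of the Mahalanobis distance (Corollary 2.4). Otherwise there is a larger class, which is described by two quadratic polynomials and in the plane comes from the invariant measure in Poncelet's closure theorem. Theorem 2.5 treats several indices when the level sets of $V$ are positively curved.

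Section 2 contains the results and a comparison with earlier work. Section 3 gives four examples. Section 4 contains the proofs, which use no result of [20].

**2. Main theorems.** We observe

$$Y_i=\Phi(\beta^TX_i)+n^{-1/2}s(X_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{2.1}$$

where the $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$ and $\mathbb E(\varepsilon|X)=0$. The null model corresponds to $s=0$. The design has a density $f$, positive on an open convex set $D$ and zero elsewhere. By a *weight* we mean a Lipschitz function $W$ with compact support in $D$. We also write $W$ for $W(X)$ and $W_i$ for $W(X_i)$.

Let $f^\theta$, $F^\theta$ and $Q^\theta$ be the density, distribution function and quantile function of $\theta^TX$. Unless stated otherwise, $\theta$ is a unit vector. Conditional moments given $\theta^TX=z$ are computed by integration over the hyperplane $H=\{\theta^Tx=z\}$. Put

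$$\bar W^\theta(u)=\mathbb E[W\,|\,F^\theta(\theta^TX)=u],\qquad 0<u<1,$$

and abbreviate $\bar W=\bar W^\beta$, $U=F^\beta(\beta^TX)$ and $U_i=F^\beta(\beta^TX_i)$.

Let $\hat U_i=F_n(\hat\beta^TX_i)$, where $F_n$ is the empirical distribution function of the $\hat\beta^TX_i$. Set $K_{jj}=0$ and

$$K_{ij}=\frac1{(n-1)h}K\Big(\frac{\hat U_i-\hat U_j}h\Big),\qquad i\ne j.$$

The statistic of [20] is

$$\hat T_n=n^{-1/2}\sum_{j=1}^n\Big[Y_j-\sum_{i=1}^nK_{ij}Y_i\Big]W_j.$$

THEOREM 2.1. *Let $W$ be a weight, and suppose that* (2.1) *holds together with the following conditions.*

A (i) *$f$ is $C^\infty$ on $D$, and $\mathbb E\|X\|^\gamma<\infty$ for some $\gamma>2$.*

 (ii) *On the set of $(\theta,z)$ for which $H$ meets $D$, the integrals $\int_Hf$ and $\int_Hxf$ exist and are locally Lipschitz in $(\theta,z)$.*

B (i) *$\Phi$ is $C^2$, and $s(X)$ and $\varepsilon$ are square integrable.*

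 (ii) *$\hat\beta$ is a unit vector with $\hat\beta-\beta=O_{\mathbb P}(n^{-1/2})$.*

C (i) *$h$ is of exact order $n^{-\delta}$, with $1/4<\delta<1/2$.*

 (ii) *$K$ is even, Lipschitz, supported by $[-1,1]$ and has integral one.*

*Then*

$$\hat T_n=\mu+n^{-1/2}\sum_{i=1}^n\varepsilon_i[W_i-\bar W(U_i)]-n^{1/2}(\hat\beta-\beta)^T\Delta+o_{\mathbb P}(1),\tag{2.2}$$

*where $\mu=\mathbb E\{s(X)[W-\bar W(U)]\}$ and*

$$\Delta=\mathbb E\big[\Phi'(\beta^TX)\operatorname{Cov}(X,W\,|\,\beta^TX)\big].\tag{2.3}$$

Formula (2.6) of [20] is (2.2) without the term in $\Delta$. The term is lost in the proof of Lemma 4.7 there, when $W_j$ is replaced by $\bar W(U_j)$ in a sum containing the factor $\hat U_j-U_j$. That factor depends on $X_j$ through more than $U_j$. Example 3.1 shows that the omission matters.

Call $W$ *neutral* if $\Delta=0$ for every $C^2$ link and every $\beta$.

THEOREM 2.2. *Under* A, *the following are equivalent for a weight $W$.*

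(a) *$W$ is neutral.*

(b) *$\operatorname{Cov}(X,W|\theta^TX)=0$ for every $\theta$.*

(c) *The function $\bar W^\theta$ does not depend on $\theta$.*

*A neutral weight is determined by the function in* (c).

Thus a neutral weight looks the same from all directions, once each projection is put on the rank scale. With homoscedastic errors, the null limit of $\hat T_n$ is then centered normal with variance $\mathbb E\varepsilon^2\,(\mathbb EW^2-\int_0^1\bar W^2)$. This involves neither $\Phi$, nor $\beta$, nor the method of estimation.

We turn to families of weights. A *contour variable* is a $C^\infty$ function $V:D\to[0,v^*)$, $v^*\le\infty$, with minimum $0$, such that the sets

$$C_v=\{x\in D:V(x)\le v\},\qquad 0\le v<v^*,$$

are compact and the Hessian is nonsingular at every critical point. We call $V$ neutral if $g(V)$ is a neutral weight for every smooth $g$ vanishing near $v^*$. By Theorem 2.2(b) and a monotone class argument, this is equivalent to

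$$\mathbb E(X\,|\,\theta^TX,V)=\mathbb E(X\,|\,\theta^TX)\qquad\text{for every }\theta.\tag{2.4}$$

To describe the solutions of (2.4), let $q_1(x)=(x-x_0)^TS(x-x_0)$, with $x_0\in D$ and $S$ positive definite. Let $q_2$ be a polynomial of degree at most two which is positive on $D$. Suppose that, for some $\lambda^*\le\infty$, the sets

$$E_\lambda=\{x\in\mathbb R^p:q_1(x)\le\lambda q_2(x)\},\qquad0<\lambda<\lambda^*,$$

are solid ellipsoids with union $D$. We then say that $(q_1,q_2)$ is a *pencil filling $D$*. Its ellipsoids need be neither concentric nor similar. The ratio $\Lambda=q_1/q_2$ is a contour variable with the single critical point $x_0$.

THEOREM 2.3. *Assume* A, *and let $V$ be a contour variable. Then $V$ is neutral if and only if there is a pencil $(q_1,q_2)$ filling $D$ such that $V$ is a strictly increasing function of $q_1/q_2$ and, for some function $\varphi$,*

$$f=q_2^{-(p+1)/2}\,\varphi(q_1/q_2)\qquad\text{on }D.\tag{2.5}$$

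Elliptical designs correspond to $q_2=1$. On the whole space there are no others.

COROLLARY 2.4. *Assume* A *with $D=\mathbb R^p$. A neutral contour variable exists if and only if the design is elliptically symmetric. Every such variable is then an increasing function of the Mahalanobis distance.*

In their data examples, Stute and Zhu [20] first test for elliptical symmetry, in order to justify their estimator of $\beta$. Corollary 2.4 gives a second reason for that step. It also shows that a radial variable has to be formed in the Mahalanobis metric.

In a model with $k$ indices, the direction is replaced by a $p\times k$ matrix, and (2.4) by

$$\mathbb E(X\,|\,B^TX,V)=\mathbb E(X\,|\,B^TX)\qquad\text{for every $p\times k$ matrix $B$ of rank }k.\tag{2.6}$$

Each $k$ has its own class of solutions.

THEOREM 2.5. *Assume* A(i) *and let $1\le k\le p-1$. Let $V$ be a contour variable with only one critical point, whose sets $C_v$, $v>0$, are convex with positively curved boundaries. Then* (2.6) *holds if and only if there is a pencil filling $D$ such that $V$ is a strictly increasing function of $q_1/q_2$ and*

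$$f=q_2^{-(p-k+2)/2}\,\varphi(q_1/q_2)\qquad\text{on }D.$$

*If* (2.6) *holds for two different values of $k$, the design is elliptically symmetric.*

REMARK 2.6. Condition A(ii) holds if $f$ is a Schwartz function on $\mathbb R^p$. It also holds if $D$ is bounded and $f$ is Lipschitz on $D$. Compactly supported weights are suggested in Remark 2.5 of [20] for the sake of robustness. Here they also keep the smoother, which has no denominator, away from the ends of the unit interval. Theorem 2.3 classifies whole families $g(V)$. For a single weight we have only the criterion of Theorem 2.2, and Example 3.4 shows that one neutral weight does not force (2.5).

REMARK 2.7. When $\Delta\ne0$, the loss cannot be avoided by changing the test. Let $\varepsilon$ be standard normal and independent of $X$, let $\Phi'$ be bounded, and take $s=W$. Without the term in $\Delta$, the standardized drift would be $\sigma$, where $\sigma^2=\mathbb E[W-\bar W(U)]^2$. Put $a=\bar W\circ F^\beta$. The single-index functions

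$$(\Phi+n^{-1/2}a)\big((\beta+n^{-1/2}t)^Tx\big)$$

lie at $L^2$-distance $n^{-1/2}(\sigma_t+o(1))$ from the alternative (2.1), where $\sigma_t^2=\sigma^2-2t^T\Delta+O(\|t\|^2)$. For a small positive multiple $t$ of $\Delta$ we have $\sigma_t<\sigma$. By the Neyman–Pearson lemma, no test which keeps its level along this sequence reaches the power of the one-sided normal test with drift $\sigma$.

On the other hand, no family of neutral weights detects all local alternatives. By Theorem 2.2(b), each of them has $\mu=0$ whenever $s(x)$ is a function of $\beta^Tx$ times a linear function of $x$.

DISCUSSION 2.8. The closest statistical result is the theorem of Eaton [4], by which linearity of the regressions on all projections characterizes elliptical laws. Condition (2.4) prescribes no form for these regressions. On $\mathbb R^p$ their linearity is a consequence, and on other domains it can fail (Example 3.2).

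The geometric background is older. In the plane, (2.5) induces on each ellipse of the pencil the Jacobi–Bertrand measure, which is used to prove Poncelet's theorem; see Avksentyev and Protasov [1]. The planar "if" part of Theorem 2.3 is essentially this classical fact, and Lemma 4.3 below rests on Desargues' involution. Formula (4.1) is a version of Dupin's theorem on floating bodies; see Nagy, Schütt and Werner [14]. The use of the moment conditions of the Radon transform to recognize ellipsoids appears in Boman [2].

Converse results in a similar spirit are due to Poritsky [17], for billiard caustics, and to Glutsyuk [8], who also treats caps of equal area on surfaces of constant curvature. In those results the metric or the area is given in advance. Tabachnikov conjectured that certain foliations, invariant under projective involutions of the tangent lines of a curve, are pencils of conics. Glutsyuk [9] proved this when there is a rational first integral. In Theorem 2.3 the measure is one of the unknowns, no projective or algebraic structure is assumed, and the dimension is arbitrary. Our hypothesis involves the tangents of all level sets, however, and we do not settle that conjecture.

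**3. Examples.**

EXAMPLE 3.1. Let $X$ be standard normal in $\mathbb R^2$, $\beta=(1,0)^T$, $\Phi=F^\beta$ and $s=0$. Take $W(x)=x_2w(\|x\|^2)$, where $w\ge0$ is smooth with compact support and $w(0)>0$. Then $\bar W=0$, while the second coordinate $\Delta_2$ of $\Delta$ is positive. Let $\hat\beta=(\cos cn^{-1/2},\sin cn^{-1/2})^T$. With $h=n^{-1/3}$ and a smooth unimodal kernel, the assumptions of Theorem 2.1 in [20] hold. Yet by (2.2) the null limit of $\hat T_n$ has mean $-c\Delta_2$.

This could not show in the score tests of Table 1 in [20]. There the design is standard normal, and $\beta$ is proportional to $(1,-1)^T$ or $(1,-1,1)^T$. The two weight functions are invariant under the signed permutations fixing $\beta$. These have no common nonzero fixed vector orthogonal to $\beta$, so the covariance in (2.3) is zero.

EXAMPLE 3.2. Take $q_1=(x_1-1)^2+x_2^2+\dots+x_p^2$ and $q_2=x_1$. The $E_\lambda$ are balls with moving centers which fill the halfspace $x_1>0$. With $\varphi(\lambda)$ proportional to $e^{-\lambda/2}$, formula (2.5) gives the following design. The first covariate has density proportional to

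$$x_1^{-1}\exp\{-(x_1+1/x_1)/2\},$$

and, given its value $x_1$, the others are independent $\mathcal N(0,x_1)$. The joint density is a Schwartz function, so A holds. The design is skew and heteroscedastic. For $p=2$, Lemma 4.3 shows that the regression of the first covariate on the second is $(1+x_2^2)^{1/2}$. Nevertheless $q_1/q_2$ is neutral.

EXAMPLE 3.3. For the uniform design on $(-\frac12,\frac12)^p$, the only neutral weight is zero. To see this, let $W$ be neutral. Comparing $\theta$ with $-\theta$ gives $\bar W(u)=\bar W(1-u)$. For $0<y<2^{-1/2}$, let $Z$ be the first covariate plus $2y^2$ times the second. Its upper $t$-quantile, $t\le\frac12$, is $\frac12-t+(y-\sqrt t)_+^2$. Hence

$$\mathbb E(WZ^2)=2\int_0^{1/2}\big[\tfrac12-t+(y-\sqrt t)_+^2\big]^2\bar W(t)\,dt.$$

The left side is a polynomial in $y$. The right side is constant for small $y$, because $\bar W$ vanishes near zero. So it is constant throughout, and with $t=r^2$ we get

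$$\int_0^y(y-r)^2\,[1-2r^2+(y-r)^2]\,r\bar W(r^2)\,dr=0.$$

Lemma 4.5 yields $\bar W=0$, and Theorem 2.2 yields $W=0$.

EXAMPLE 3.4. Let $f_0$ be the standard normal density and $W_0\ne0$ a radial weight supported by the unit ball. Choose a smooth even function $a\ne0$, supported by $2\le|z|\le3$, with integral zero.

Helgason's range theorem ([11], Chapter I) states that an even $C^\infty$ function of $(\theta,z)$ with compact support is the Radon transform of some $\zeta\in C_c^\infty(\mathbb R^p)$, provided that its $j$th moment in $z$ is a homogeneous polynomial of degree $j$ in $\theta$ for each $j\ge0$. The function $\theta_1\theta_2a(z)$ meets these requirements.

For small $c>0$, let $f=f_0+c\zeta$ and $W=W_0f_0/f$. For $|z|\le1$, both $f^\theta(z)$ and $F^\theta(z)$ are the same as under $f_0$. Since $Wf=W_0f_0$, the function $\bar W^\theta$ is free of $\theta$, and $W$ is neutral. But $f$ equals $f_0$ outside a compact set without being spherical, so it is not elliptical. By Corollary 2.4 it has no neutral contour variable.

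**4. Proofs.** We begin with the dependence of the rank transformation on the direction. In the first lemma $\theta$ ranges over all nonzero vectors.

LEMMA 4.1. *Under* A, *$F^\theta(z)$ is $C^1$ in $(\theta,z)$ wherever $0<F^\theta(z)<1$, and $Q^\theta(u)$ is $C^1$ in $(\theta,u)$. At a unit vector $\theta$, with $z=Q^\theta(u)$,*

$$\nabla_\theta Q^\theta(u)=\mathbb E(X|\theta^TX=z),\tag{4.1}$$

$$\nabla_\theta\int_0^u\bar W^\theta(t)\,dt=-f^\theta(z)\operatorname{Cov}(X,W|\theta^TX=z).\tag{4.2}$$

PROOF. Let $G^\theta(z)=\mathbb E[W1_{\{\theta^TX\le z\}}]$, where $W$ is a weight or $W=1$. For a test function $\xi$,

$$\nabla_\theta\int G^\theta(z)\xi(z)\,dz=-\mathbb E[XW\xi(\theta^TX)].$$

So, in the sense of distributions,

$$\nabla_\theta G=-\|\theta\|^{-1}\int_HxWf,\qquad\partial_zG=\|\theta\|^{-1}\int_HWf.$$

The right sides are continuous as long as $H$ meets $D$, so these are classical derivatives there. The implicit function theorem, applied to $F^\theta(z)=u$, gives (4.1). The integral in (4.2) equals $G^\theta(Q^\theta(u))$, and the chain rule gives (4.2). □

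For Theorem 2.1, put $\tilde U_i=F^{\hat\beta}(\hat\beta^TX_i)$. Halfspaces and slabs form Vapnik–Chervonenkis classes. Hence the empirical measure has uniform error $O_{\mathbb P}(n^{-1/2})$ on halfspaces, and $O_{\mathbb P}((h/n)^{1/2}\ln n)$ on slabs of probability at most $2h$; see [16], Chapter VII and Theorem II.37. Therefore

$$\max_i|\hat U_i-\tilde U_i|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(h)\tag{4.3}$$

and, uniformly over the pairs with $K_{ij}\ne0$,

$$\tilde U_i-\tilde U_j=\hat U_i-\hat U_j+O_{\mathbb P}((h/n)^{1/2}\ln n).\tag{4.4}$$

Almost surely no hyperplane contains more than $p$ of the $X_i$. So the $i$th smallest of the $\hat U$'s is $i/n+O(1/n)$. Comparison with Riemann sums gives $\sum_i|K_{ij}|=O(1)$ and, if $h\le\hat U_j\le1-h$,

$$\sum_iK_{ij}=1+O(1/(nh)),\qquad\sum_iK_{ij}(\hat U_i-\hat U_j)=O(1/n).\tag{4.5}$$

Fix $\eta>0$ such that $4\eta\le F^\theta(\theta^Tx)\le1-4\eta$ for all $\theta$ and all $x$ in the support of $W$. Put $\hat W_i=\sum_jK_{ij}W_j$.

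LEMMA 4.2. *Under* A–C, *$\max_i|\hat W_i-\bar W(U_i)|=o_{\mathbb P}(n^{-c})$ for some $c>0$.*

PROOF. By A(ii), $\bar W$ is Lipschitz, and it vanishes outside $[4\eta,1-4\eta]$. By Lemma 4.1, $F^\theta(z)$ truncated at the levels $\eta$ and $1-\eta$ is Lipschitz in $(\theta,z)$. Since $\max_i\|X_i\|=O_{\mathbb P}(n^{1/\gamma})$, we obtain from (4.3)

$$\max_i|\bar W(\hat U_i)-\bar W(U_i)|=O_{\mathbb P}(n^{-1/2+1/\gamma}),\qquad\max_{j:W_j\ne0}|\hat U_j-U_j|=O_{\mathbb P}(n^{-1/2}).$$

Only $O(nh)$ indices $j$ satisfy $|\hat U_j-\hat U_i|\le2h$. So, up to a uniform error $O_{\mathbb P}(n^{-1/2}/h)$, $\hat W_i$ is the value at $u=\hat U_i$ of

$$\frac1{nh}\sum_{j=1}^nW_jK\Big(\frac{u-U_j}h\Big).$$

This average of independent terms has mean $\bar W(u)+O(h)$. Bernstein's inequality on a grid of mesh $n^{-2}$ bounds its deviation from the mean by $O_{\mathbb P}((\ln n/(nh))^{1/2})$, uniformly in $u$. By C(i), all these errors decrease like a power of $n$. □

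PROOF OF THEOREM 2.1. Since $K_{ij}=K_{ji}$,

$$\hat T_n=n^{-1/2}\sum_iY_i(W_i-\hat W_i).$$

We insert the three terms of (2.1). By Lemma 4.2 and the law of large numbers, the shift contributes $\mu+o_{\mathbb P}(1)$.

For the errors, we must show that $n^{-1/2}\sum_i\varepsilon_ia_i\to0$ in probability, where $a_i=\hat W_i-\bar W(U_i)$. The vector $(a_i)$ depends on $\hat\beta$ only through the signs of the $\hat\beta^T(X_i-X_j)$. Given the $X$'s it therefore has $O(n^{2p})$ possible values. By Lemma 4.2 we need only consider those with $\max|a_i|\le n^{-c}$.

With probability tending to one, all $\varepsilon_i$ equal $\varepsilon_i'=\varepsilon_i1_{\{|\varepsilon_i|\le\sqrt n\}}$. Furthermore,

$$n^{-1/2}\sum_i|\mathbb E(\varepsilon'_i|X_i)|\le n^{-1}\sum_i\mathbb E(\varepsilon_i^2|X_i)=O_{\mathbb P}(1).$$

After conditional centering, the terms $n^{-1/2}\varepsilon_i'a_i$ are bounded by $2n^{-c}$, and their conditional variances add up to $O_{\mathbb P}(n^{-2c})$. Bernstein's inequality and a union bound give the order $O_{\mathbb P}(n^{-c}\ln n)$, as required.

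It remains to treat the link. With probability tending to one, $W_i-\hat W_i\ne0$ implies $\eta\le\tilde U_i\le1-\eta$. For such $i$, both $\hat\beta^TX_i$ and $\beta^TX_i$ stay in a fixed compact interval, and

$$\Phi(\beta^TX_i)=\Phi(\hat\beta^TX_i)-\Phi'(\beta^TX_i)(\hat\beta-\beta)^TX_i+O_{\mathbb P}(n^{-1})\|X_i\|^2.$$

The remainder contributes $O_{\mathbb P}(n^{-1/2})$. By Lemma 4.2, the linear term contributes

$$-n^{1/2}(\hat\beta-\beta)^T\,\mathbb E\{\Phi'(\beta^TX)X[W-\bar W(U)]\}+o_{\mathbb P}(1),$$

and this expectation is $\Delta$. With $\psi=\Phi\circ Q^{\hat\beta}$, the first term contributes

$$n^{-1/2}\sum_jW_j\Big[\psi(\tilde U_j)-\sum_iK_{ij}\psi(\tilde U_i)\Big].$$

On $[\eta,1-\eta]$, the functions $\psi$ and $\psi'$ are bounded and Lipschitz, uniformly in $\hat\beta$, by A(ii). Expand $\psi$ at $\tilde U_j$ and use (4.4) and (4.5). Uniformly over $j$ with $W_j\ne0$, the bracket is

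$$O_{\mathbb P}\big(h^2+(h/n)^{1/2}\ln n+1/(nh)\big)=o_{\mathbb P}(n^{-1/2}).$$

This proves (2.2). □

PROOF OF THEOREM 2.2. The covariance in (2.3) is a continuous function of the index with compact support, and $\Phi'$ is an arbitrary $C^1$ function. So (a) and (b) are equivalent. Since the sphere is connected, (4.2) shows that (b) and (c) are equivalent. The function in (c) determines every projection of the signed measure $Wf\,dx$, hence its Fourier transform, and hence $W$. □

The next lemma provides the "if" parts of Theorems 2.3 and 2.5.

LEMMA 4.3. *Let $q_1$ be a positive definite quadratic form in $x-x_0$, and let $q_2$ have degree at most two. Suppose that $E_\lambda$ is a solid ellipsoid for $0<\lambda\le\lambda_0$ and that $q_2>0$ on $E_{\lambda_0}$. Let $M$ be an affine subspace of dimension $d\ge1$ meeting the interior of $E_{\lambda_0}$, and let $b$ minimize $\Lambda=q_1/q_2$ on $M\cap E_{\lambda_0}$. Then $b$ is unique and, for every bounded measurable $g$,*

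$$\int_{M\cap E_{\lambda_0}}(x-b)\,q_2^{-(d+2)/2}g(\Lambda)=0.$$

PROOF. By polar coordinates at $b$, it suffices to show that

$$\int t|t|^{d-1}q_2^{-(d+2)/2}g(\Lambda)\,dt=0\tag{4.6}$$

along each chord $x=b+te$ of $M\cap E_{\lambda_0}$.

Put $r=\Lambda(b)<\lambda_0$. The polynomial $q_1-rq_2$ is strictly convex. It is nonnegative on the chord and vanishes at its interior point $b$. So it equals $ct^2$ on the line, with $c>0$. This gives uniqueness.

Put $\tau=1/t$ and write $q_2(b+te)=t^2\pi(\tau)$. Here $\pi$ is a quadratic polynomial with leading coefficient $q_2(b)>0$. Then $\Lambda=r+c/\pi(\tau)$, and the chord corresponds to $\pi(\tau)\ge c/(\lambda_0-r)$. The chord is bounded, so this set consists of one positive and one negative half-line. The integral in (4.6) becomes

$$\int\operatorname{sgn}(\tau)\,\pi(\tau)^{-(d+2)/2}g\big(r+c/\pi(\tau)\big)\,d\tau.$$

Reflection in the axis of the parabola $\pi$ exchanges the two half-lines, so their contributions cancel. □

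The converse takes three steps. We show that the level sets of $V$ are envelopes of quantile hyperplanes, then that they are ellipsoids, and finally that they lie in one pencil. In Lemmas 4.4, 4.6 and 4.7 we assume A and let $V$ be a neutral contour variable. Put $z_v(\theta)=\max_{x\in C_v}\theta^Tx$.

LEMMA 4.4. (i) *$V$ has exactly one critical point $x_0$. For $v>0$, $C_v$ is convex and its boundary has positive curvature.*

(ii) *For $0\le r,v<v^*$, the probability $\mathbb P(V\le v,\ \theta^TX>z_r(\theta))$ does not depend on $\theta$.*

(iii) *On each hyperplane $H$ meeting $D$, $V$ has a unique minimizer. It is the barycenter of $g(V)f$ on $H$, for every smooth $g\ge0$ which vanishes near $v^*$ and gives $H$ positive mass.*

PROOF. Fix $v>0$, and take $W=g(V)$ with $g$ positive on $[0,v)$ and zero beyond. Let $u(v)$ be the right endpoint of the support of $\bar W^\theta$. By Theorem 2.2 it does not depend on $\theta$, and

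$$\sup_{V(x)<v}\theta^Tx=Q^\theta(u(v)).\tag{4.7}$$

The width of $\{V<v\}$ in the direction $\theta$ is $Q^\theta(u(v))-Q^\theta(1-u(v))$, so $\frac12<u(v)<1$. Set $u(0)=\frac12$. By (4.7), $u$ is nondecreasing and left-continuous. By compactness, the convex hull $\hat C_v$ of $C_v$ has support function $Q^\theta(u(v+))$, for every $v\ge0$.

This support function is differentiable by Lemma 4.1. So each supporting hyperplane touches $\hat C_v$ in a single point, namely the gradient of the support function. Hence all boundary points of $\hat C_v$ are extreme and belong to $C_v$. They cannot lie in the open set $\{V<v\}$, so $V=v$ on $\partial\hat C_v$.

Suppose that $u(v+)>u(v)$. Then $\hat C_v$ has positive width in all directions, and by (4.7) its boundary misses the closure of $\{V<v\}$. All its boundary points are then local minima of $V$. This is impossible, since the critical points are isolated and $C_v$ is compact. Thus $u$ is continuous. In particular $C_0$ has width zero and is a single point $x_0$.

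The sets $\hat C_v$ therefore grow continuously from $\{x_0\}$. A point $x\ne x_0$ lies on the boundary of the first $\hat C_v$ containing it, and then $V(x)=v$. It follows that $C_v=\hat C_v$ and that $V<v$ in its interior. So $x_0$ is the only local minimum. Any other nondegenerate critical point would be a strict local maximum along some line, which contradicts the convexity of the sublevel sets. Hence $\partial C_v$ is smooth for $v>0$.

By (4.1), the point of $C_v$ with outer normal $\theta$ is $\mathbb E(X|\theta^TX=z_v(\theta))$, where $z_v(\theta)=Q^\theta(u(v))$. By A(ii) this point is a Lipschitz function of $\theta$. So the Gauss map of $\partial C_v$ has a Lipschitz inverse, and the curvature is positive. This proves (i).

A hyperplane $H$ supports $C_r$ for $r=\min_HV$, and we have just seen that the point of contact is the barycenter of $f$ on $H$. Theorem 2.2(b) now gives (iii).

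Finally, for every weight $W=g(V)$,

$$\mathbb E[g(V)1_{\{\theta^TX>z_r(\theta)\}}]=\int_{u(r)}^1\bar W(t)\,dt.$$

Approximating the indicator of $[0,v]$ gives (ii). □

We need a standard uniqueness property of Abel equations, and include its proof.

LEMMA 4.5. *Let $N=2a+1$ be a nonnegative integer. Let $L(r,w)$ and all its derivatives in $w$ be continuous on $\{r,w\ge0,\ r+w\le v_0\}$, with $L(r,0)>0$. If $\xi$ is integrable and*

$$\int_0^v\xi(r)(v-r)^aL(r,v-r)\,dr=0\qquad\text{for almost all }v\le v_0,$$

*then $\xi=0$ almost everywhere on $[0,v_0]$.*

PROOF. Multiply by $(y-v)^a$ and integrate over $0<v<y$. This gives

$$\int_0^y\xi(r)(y-r)^N\tilde L(r,y-r)\,dr=0,\qquad\tilde L(r,w)=\int_0^1[t(1-t)]^aL(r,tw)\,dt.$$

Differentiate $N+1$ times in $y$. Since $\tilde L(y,0)$ is bounded away from zero, we get $|\xi(y)|\le c\int_0^y|\xi|$ almost everywhere. Gronwall's inequality finishes the proof. □

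LEMMA 4.6. *For $v>0$, $C_v$ is an ellipsoid, whose center and matrix depend smoothly on $v$.*

PROOF. Translate so that $x_0=0$. Let $R^\theta$ be the minimum of $V$ on the hyperplane through $X$ orthogonal to $\theta$. On the event $\theta^TX>0$ we have $\theta^TX=z_{R^\theta}(\theta)$. By Lemma 4.4(ii), the joint distribution $\nu$ of $(V,R^\theta)$ on this event is the same for all $\theta$. Using $\theta$ and $-\theta$, we obtain, for $j=1,2$,

$$\mathbb E[g(V)(\theta^TX)^j]=\int g(v)\,m_j(r,\theta)\,\nu(dv,dr),\tag{4.8}$$

where

$$m_j(r,\theta)=z_r(\theta)^j+(-z_r(-\theta))^j.$$

We compute $\nu$ along the first coordinate axis. Write $x=(z,y)$ with $y\in\mathbb R^{p-1}$, and let $b(z)$ minimize $V(z,\cdot)$. The Hessian in $y$ at $b(z)$ is positive definite. For $z\ne0$ this follows from the positive curvature, and for $z=0$ from the nondegeneracy of the minimum. So $b$ and $r(z)=V(z,b(z))$ are smooth. Moreover, $r'(z)>0$ for $z>0$, and $r(0)=r'(0)=0<r''(0)$. Hence $\rho=r(z)^{1/2}$ is a smooth coordinate for $z\ge0$.

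For a unit vector $e\in\mathbb R^{p-1}$, put

$$\tau=\operatorname{sgn}(t)\,[V(z,b(z)+te)-r(z)]^{1/2}.$$

This function is smooth and has positive derivative in $t$. At $t=0$ this follows from the Hessian. Elsewhere it holds because a ray from an interior point of $C_v$ crosses $\partial C_v$ transversally. The inverse $t(\rho,\tau,e)$ is smooth and satisfies $t(\rho,-\tau,-e)=-t(\rho,\tau,e)$.

By polar coordinates in $y$, the pair $(\rho,\tau)$, $\tau>0$, has density $\tau^{p-2}J(\rho,\tau)$, where

$$J(\rho,\tau)=\frac{dz}{d\rho}\int_{\|e\|=1}f(z,b(z)+te)\Big(\frac t\tau\Big)^{p-2}\frac{\partial t}{\partial\tau}\,de.$$

For $p=2$ the integral is a sum over $e=\pm1$. The function $J$ is smooth, positive and even in $\tau$. The operator $\tau^{-1}\partial_\tau$ preserves smooth even functions. So $J=4L(\rho^2,\tau^2)$, where $L$ satisfies the assumptions of Lemma 4.5 for every $v_0<v^*$. Since $r=\rho^2$ and $v=\rho^2+\tau^2$,

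$$\nu(dv,dr)=r^{-1/2}(v-r)^{(p-3)/2}L(r,v-r)\,dr\,dv,\qquad0<r<v.\tag{4.9}$$

The left side of (4.8) is a homogeneous polynomial of degree $j$ in $\theta$. Take any finite relation $\sum_lc_lP(\theta_l)=0$ which holds for all such polynomials $P$. By (4.8) and (4.9), Lemma 4.5 applies to

$$\xi(r)=r^{-1/2}\sum_lc_lm_j(r,\theta_l),\qquad a=(p-3)/2.$$

By continuity, $\xi(r)=0$ for all $r>0$. Thus $m_j(r,\cdot)$ satisfies all these relations and is itself a homogeneous polynomial of degree $j$.

Write $m_1(r,\theta)=2c_r^T\theta$. Then

$$\Big[\frac{z_r(\theta)+z_r(-\theta)}2\Big]^2=\frac{m_2(r,\theta)}2-(c_r^T\theta)^2=\theta^T\Sigma_r\theta,$$

where $\Sigma_r$ is positive definite because $C_r$ has positive width. So

$$z_r(\theta)=c_r^T\theta+(\theta^T\Sigma_r\theta)^{1/2},$$

which is the support function of an ellipsoid. For each $\theta$, the map $r\mapsto z_r(\theta)$ inverts the corresponding function $r(z)$ and is smooth for $r>0$. Hence $c_r$ and $\Sigma_r$ are smooth. □

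Put

$$e_v(x)=(x-c_v)^T\Sigma_v^{-1}(x-c_v)-1,\qquad d_v(x)=-\partial_ve_v(x).$$

Both are polynomials of degree at most two. Differentiating $e_{V(x)}(x)=0$ gives

$$\nabla e_v=d_v\nabla V\qquad\text{on }\partial C_v.\tag{4.10}$$

Both gradients point outward, so $d_v>0$ on $\partial C_v$.

LEMMA 4.7. *For each $v>0$, the function $f\,d_v^{(p+1)/2}$ is constant on $\partial C_v$. For $0<r\le v$, the polynomial $e_r$ is a linear combination of $e_v$ and $d_v$.*

PROOF. The assumptions and the assertions are affinely invariant, so we may let $C_v$ be the unit ball. By (4.10),

$$\partial_rz_r(\theta)\big|_{r=v}=1/\|\nabla V(\theta)\|=d_v(\theta)/2.$$

The set $\{V\le v,\ \theta^Tx>z_{v-\epsilon}(\theta)\}$ is therefore a cap of height $\epsilon d_v(\theta)/2+o(\epsilon)$. As $\epsilon\to0$, its probability is asymptotic to $f(\theta)[\epsilon d_v(\theta)]^{(p+1)/2}$ times a constant depending only on $p$. Lemma 4.4(ii) gives the first assertion.

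We now build a pencil which agrees with $V$ to first order on the sphere. Put $q_2=d_v-ce_v$, with $c$ so large that $q_2>0$ on the ball. Let $\lambda_0>0$ be the maximum of $-e_v/q_2$ on the ball, attained at an interior point $x_*$. Put $q_1=e_v+\lambda_0q_2$.

For $0\le\lambda<\lambda_0$, the polynomial $q_1-\lambda q_2$ is positive on the sphere and nonpositive at $x_*$. It is thus strictly convex on every line through $x_*$, and so on $\mathbb R^p$. Since $q_1\ge0$ on the ball and $q_1(x_*)=0$, $q_1$ is a positive definite quadratic form in $x-x_*$. So Lemma 4.3 applies, with $E_{\lambda_0}=C_v$.

For $\Lambda=q_1/q_2=\lambda_0+e_v/q_2$, formula (4.10) and the first assertion give

$$\nabla\Lambda=\nabla V,\qquad f=\text{const}\cdot q_2^{-(p+1)/2}\qquad\text{on }\partial C_v.\tag{4.11}$$

Let $H$ be a hyperplane meeting the interior of the ball, and let $\nabla_H$ denote the gradient along $H$. In Lemma 4.4(iii), let $g$ concentrate just below $v$. By the coarea formula, the minimizer of $V$ on $H$ is the barycenter of the measure on $H\cap\partial C_v$ with surface density

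$$f/\|\nabla_HV\|.$$

In the same way, Lemma 4.3 shows that the minimizer of $\Lambda$ on $H\cap C_v$ is the barycenter for the surface density

$$q_2^{-(p+1)/2}/\|\nabla_H\Lambda\|.$$

By (4.11) these densities are proportional. Hence $V$ and $\Lambda$ have the same minimizer on every such section.

Given an interior point $x\ne x_*$, choose $H$ tangent at $x$ to the level set of $\Lambda$. Then $x$ minimizes $V$ on $H$. So the derivative of $V$ along each ellipsoid $\partial E_\lambda$ vanishes, and $V$ is constant on it. Each $\partial C_r$, $0<r\le v$, therefore contains, and hence equals, one of these ellipsoids. An ellipsoid determines its equation up to a factor, which gives the second assertion. □

PROOF OF THEOREM 2.3. Suppose that $f$ and $V$ have the stated form. Lemma 4.3 with $d=p-1$ gives

$$\mathbb E[(X-b)g(V)\,|\,\theta^TX=z]=0$$

for all smooth $g$ vanishing near $v^*$, where $b$ depends only on the hyperplane. Letting $g\uparrow1$ shows that $b=\mathbb E(X|\theta^TX=z)$. So every $g(V)$ satisfies Theorem 2.2(b).

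Conversely, let $V$ be neutral. The equations of two distinct ellipsoids are linearly independent. So by Lemma 4.7 all the $e_v$ lie in one two-dimensional space of polynomials. In the proof of that lemma the level sets shrink to $x_*$, so $x_*=x_0$. Thus the space contains a positive definite form $q_1$ in $x-x_0$. Complete it to a basis by $q_0$ with $q_0(x_0)=1$.

Since $e_v(x_0)<0$, the polynomial $e_v$ is a positive multiple of $\kappa(v)q_1-q_0$. The function $\kappa$ is smooth and strictly decreasing, and it tends to infinity as $v\to0$. It is bounded below, because $\kappa(v)q_1-q_0$ is convex. Choose $c$ such that $\kappa+c>0$ throughout, and put

$$q_2=q_0+cq_1,\qquad\lambda(v)=1/(\kappa(v)+c).$$

Then $q_2>0$ on $D$ and $C_v=E_{\lambda(v)}$. So the pencil fills $D$, and $V$ is a strictly increasing function of $q_1/q_2$.

Finally, $e_v=\alpha(v)[q_1-\lambda(v)q_2]$ with $\alpha$ smooth. Hence $d_v=\alpha(v)\lambda'(v)q_2$ on $\partial C_v$. By Lemma 4.7, $fq_2^{(p+1)/2}$ is constant on each level set, which is (2.5). □

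PROOF OF COROLLARY 2.4. An elliptical density has the form (2.5) with $q_2=1$. Conversely, let a pencil fill $\mathbb R^p$, and put $q^*=q_2-q_1/\lambda^*$, with $1/\infty=0$. Each point lies in some $E_\lambda$, so $q^*>0$ on $\mathbb R^p$. Also $q^*$ is concave, being the limit of the concave functions $q_2-q_1/\lambda$. Hence $q^*$ is constant. Thus $q_2$, $f$ and $V$ are functions of $q_1$, and $V$ is increasing in $q_1$. □

PROOF OF THEOREM 2.5. Put $d=p-k$. Sufficiency follows from Lemma 4.3 as above.

For necessity, (2.6) shows that the measures $g(V)f$, with $g\ge0$ smooth and vanishing near $v^*$, have a common barycenter on almost every $d$-dimensional affine subspace of a given direction. By continuity this holds on every such subspace on which they have positive mass.

Let $x_0$ be the critical point, and let $\Pi$ be an affine subspace of dimension $d+1$ through $x_0$. Fix $v_0<v^*$, and take $g_0$ smooth, positive on $[0,v_0)$ and zero beyond. The density on $\Pi$ proportional to $g_0(V)f$ is smooth with compact support, so it satisfies A. The restriction of $V$ to $\Pi\cap\{V<v_0\}$ is a neutral contour variable for it. By Theorem 2.3, the sets $\Pi\cap C_v$, $v<v_0$, form a pencil, and $f$ has the asserted form there, with exponent $-(d+2)/2$.

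A convex body whose two-dimensional sections through one interior point are all ellipses is an ellipsoid ([3], Section 16). So each $C_v$ is an ellipsoid. Normalize its equation by $e_v(x_0)=-1$. Fix $0<v_1<v_2<v^*$ and put $q_1=e_{v_1}-e_{v_2}$.

On each $\Pi$, the polynomial $q_1$ is a positive definite form in $x-x_0$, and $(e_v-e_{v_2})/q_1$ is constant away from $x_0$. Any two points lie in a common $\Pi$, so both statements hold on $\mathbb R^p$. Thus $e_v=\kappa(v)q_1+e_{v_2}$, and we construct a pencil $(q_1,q_2)$ filling $D$ as in the proof of Theorem 2.3.

On a level set, any two members of a pencil which are positive there are proportional. So $fq_2^{(d+2)/2}$ is constant on every $\Pi\cap\partial C_v$, and therefore on $\partial C_v$. This is the asserted form.

If it holds for two values of $d$, then $q_2$ is constant on each level set. Hence so are $q_1$ and $f$, and the design is elliptical. □

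## REFERENCES

[1] AVKSENTYEV, E. A. and PROTASOV, V. YU. (2016). Universal measure for Poncelet-type theorems. arXiv:1610.00276.

[2] BOMAN, J. (2021). A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case. *J. Geom. Anal.* **31** 2726–2741.

[3] BUSEMANN, H. (1955). *The Geometry of Geodesics*. Academic Press, New York.

[4] EATON, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

[5] ESCANCIANO, J. C., JACHO-CHÁVEZ, D. T. and LEWBEL, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *J. Econometrics* **178** 426–443.

[6] ESCANCIANO, J. C. and SONG, K. (2010). Testing single-index restrictions with a focus on average derivatives. *J. Econometrics* **156** 377–391.

[7] FAN, Y. and LI, Q. (1996). Consistent model specification tests: Omitted variables and semiparametric functional forms. *Econometrica* **64** 865–890.

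[8] GLUTSYUK, A. (2019). On curves with Poritsky property. arXiv:1901.01881.

[9] GLUTSYUK, A. (2021). On rationally integrable planar dual and projective billiards. arXiv:2112.07056.

[10] HAHN, J. and RIDDER, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* **81** 315–340.

[11] HELGASON, S. (1999). *The Radon Transform*, 2nd ed. Birkhäuser, Boston.

[12] LI, K.-C. and DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

[13] MAISTRE, S. and PATILEA, V. (2014). Nonparametric model checks of single-index assumptions. arXiv:1410.4934.

[14] NAGY, S., SCHÜTT, C. and WERNER, E. M. (2019). Halfspace depth and floating body. *Stat. Surv.* **13** 52–118.

[15] NEWEY, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62** 1349–1382.

[16] POLLARD, D. (1984). *Convergence of Stochastic Processes*. Springer, New York.

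[17] PORITSKY, H. (1950). The billiard ball problem on a table with a convex boundary—an illustrative dynamical problem. *Ann. of Math.* **51** 446–470.

[18] SHAO, Y., COOK, R. D. and WEISBERG, S. (2010). The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.

[19] STUTE, W. and ZHU, L.-X. (2002). Model checks for generalized linear models. *Scand. J. Statist.* **29** 535–545.

[20] STUTE, W. and ZHU, L.-X. (2005). Nonparametric checks for single-index models. *Ann. Statist.* **33** 1048–1083.

[21] XIA, Y., LI, W. K., TONG, H. and ZHANG, D. (2004). A goodness-of-fit test for single-index models (with discussion). *Statist. Sinica* **14** 1–39.
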